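# Order Statistics and Optimal Density-Based Specification Testing for Diffusions Observed at High Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel density estimator carries the same information as the order statistics of the sample. Tests built on it are commonly regarded as blind to alternatives that share the marginal law of the null model. We determine what such tests can achieve for a non-explosive scalar diffusion with $C^1$ drift and positive $C^2$ volatility $\sigma$, observed at $n$ times with spacing $\Delta$ over a fixed time span. The order statistics are locally asymptotically mixed normal in the volatility function, at the rate $\Delta^{1/4}\asymp n^{-1/4}$. For a perturbation $\Delta^{1/4}h$ of $\log\sigma$ with $h\in C^2$, the information is $3\zeta(3/2)/(4\sqrt\pi)$ times the integral of $h^2/\sigma$ over the range of the path. The efficient score measures the roughness of a kernel density estimator with an explicit kernel. This gives the exact local power envelope of density-based tests, including against alternatives with an unchanged stationary density. It also gives a test whose null limit is standard normal whatever the drift, and an estimator of a volatility scale that is efficient among functions of the order statistics.

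**JEL Codes:** C12; C14; C22.

**Keywords:** Density derivative; Diffusion; Local asymptotic mixed normality; Order statistics; Power envelope; Specification testing.

## 1 Introduction

Consider observations $Y_\Delta,\dots,Y_{n\Delta}$, with $\Delta=T/n$, from the diffusion
$$dY_t=\mu(Y_t)\,dt+\sigma(Y_t)\,dW_t,\qquad 0\le t\le T. \tag{1}$$
Following Aït-Sahalia (1996), a specification of (1) is often tested through the kernel density estimator
$$\tilde f(y)=\frac1{nb}\sum_{i=1}^nK\Big(\frac{Y_{i\Delta}-y}{b}\Big). \tag{2}$$
Related tests appear in Gao and King (2004), Kim et al. (2015) and Martin et al. (2026). The estimator (2) is a function of the order statistics, and it determines them by Fourier inversion. We therefore call a procedure *density-based* if it depends on the data only through the order statistics.

The density-based approach has met three objections.

- Pritsker (1998) found poor size and power for persistent series.
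- Models with different dynamics can have the same stationary density. This motivates the transition-based tests of Hong and Li (2005) and Chen et al. (2008).
- Zhao and Hernandez-Bejarano (2026), working with independent regression data, trace the low power of the classical test to the roughness of (2), and they document the instability of its derivative. Their remedy is a $\sqrt n$-consistent density estimator, which needs each response to be paired with its covariate. In a time series, that pairing is the time order.

These findings do not say how much is lost by discarding the time order and how much by the choice of statistic. We answer this question for (1) with $T$ fixed and $n\to\infty$. This is the persistent, local-to-unity regime. Throughout, $\mu\in C^1$, $\sigma\in C^2$ is positive, and the diffusion does not explode.

Our first goal is the likelihood of the order statistics, which is a sum over all $n!$ time orders. For the alternative $\sigma\exp(\Delta^{1/4}h)$ with $h\in C^2$, we show that the log likelihood ratio is $Q_n-I/2+o_p(1)$. Here $Q_n$ is an explicit statistic, asymptotically $N(0,I)$ given $I$, and
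$$I=\frac{3\zeta(3/2)}{4\sqrt\pi}\int_{\mathcal R}\frac{h(y)^2}{\sigma(y)}\,dy,\qquad \mathcal R=\Big[\min_{t\le T}Y_t,\ \max_{t\le T}Y_t\Big], \tag{3}$$
where $\zeta$ is the Riemann zeta function. With the time order, the rate for volatility parameters is $n^{-1/2}$ [Dohnal (1987)]. Without it, the rate is exactly $n^{-1/4}$.

Our second goal is optimal testing. The expansion gives the power envelope of all density-based tests against these alternatives. It covers alternatives with exactly the null stationary density, so such alternatives can be detected. The optimal statistic is a weighted integral of $\tilde f'^2/\tilde f$. Thus the roughness of (2), which is only sampling noise for independent data, is the signal here.

Our third goal is estimation. When $\sigma$ is known up to a scale, we construct a density-based estimator of the scale whose limit law matches the local asymptotic minimax bound.

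Several earlier results are close. The spatial quadratic variation of local time [Bouleau and Yor (1981); Perkins (1982)] shows that the occupation measure of a *continuous* record identifies $\sigma$ on $\mathcal R$. Jacod (1998) proved central limit theorems, at the rate $n^{-1/4}$, for discrete approximations of local time. Neither result bounds the information in an unordered discrete sample. The same rate occurs for ordered data with measurement error [Gloter and Jacod (2001)]. That the likelihood for the drift depends only on the occupation measure and the endpoints is classical [see Kutoyants (2004)]. Likelihoods that sum over permutations are studied by Bai and Hsing (2005), Jiao et al. (2025) and Han and Niles-Weed (2024), who compare them with product measures through second moments. To our knowledge, the expansion and the bounds below are new.

We do not treat fixed $\Delta$, a span that grows jointly with $n$, or multivariate diffusions. Section 2 states the results, and Appendix A contains the proofs.

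## 2 Main results

We write $Z$ for a standard normal variable independent of the path, $\Phi$ for its distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The order statistics of $Y_\Delta,\dots,Y_{n\Delta}$ are $Y_{(1)}\le\dots\le Y_{(n)}$. They generate the $\sigma$-field $\mathcal O_n$. Adding the endpoints $Y_0$ and $Y_T$ gives the larger $\sigma$-field $\mathcal G_n$.

### 2.1 The likelihood of the order statistics

**Assumption 1.** (i) $T$ is fixed and the state space $\mathcal S$ is an open interval. (ii) Every pair of coefficients $(\mu,\sigma)$ considered has $\mu\in C^1(\mathcal S)$, $\sigma\in C^2(\mathcal S)$ and $\sigma>0$, and the solution of (1) does not leave $\mathcal S$ in finite time. (iii) $Y_0$ is independent of $W$ and has the same law under all hypotheses.

Neither stationarity nor recurrence is assumed. From now on the kernel is
$$K(x)=\frac1{2\pi}\int_{\mathbb R}\frac{\cos(\omega x)}{\cosh(\omega^2/4)}\,d\omega. \tag{4}$$
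It integrates to one. Its Fourier transform is analytic and rapidly decreasing in a strip, so $K$ and its derivatives decay exponentially. Define the strictly increasing function
$$m(\lambda)=\frac1{8\pi}\int_{\mathbb R}\frac{\omega^2\coth\{\omega^2/(4\lambda^2)\}}{\cosh^2(\omega^2/4)}\,d\omega,\qquad\lambda>0.$$
Expanding the integrands in exponentials gives
$$c_0:=m(1)=\frac1{4\pi}\int\frac{\omega^2\,d\omega}{\sinh(\omega^2/2)}=\frac{(1-2^{-3/2})\zeta(3/2)}{\sqrt{2\pi}}\approx0.674,$$
$$c_1:=m'(1)=\frac1{4\pi}\int\frac{\omega^4\,d\omega}{\sinh^2(\omega^2/2)}=\frac{3\zeta(3/2)}{4\sqrt\pi}\approx1.105.$$

Let $\Lambda$ be a primitive of $1/\sigma$, and put
$$N(y)=\sum_{i=1}^nK\Big(\frac{\Lambda(Y_{i\Delta})-\Lambda(y)}{\sqrt\Delta}\Big),\qquad D(y)=\sum_{i=1}^nK'\Big(\frac{\Lambda(Y_{i\Delta})-\Lambda(y)}{\sqrt\Delta}\Big).$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Our statistics are
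$$Q_n=Q_n(h;\sigma)=\Delta^{-1/4}\int_{Y_{(1)}}^{Y_{(n)}}\chi\Big(\frac{N(y)}{n^{1/8}}\Big)\Big\{c_0-\frac{D(y)^2}{4N(y)}\Big\}\frac{h(y)}{\sigma(y)}\,dy,\qquad I_n=c_1\int_{Y_{(1)}}^{Y_{(n)}}\frac{h(y)^2}{\sigma(y)}\,dy. \tag{5}$$
Both are $\mathcal O_n$-measurable, and neither involves the drift.

**Theorem 1.** *Let $h\in C^2(\mathcal S)$ and $\sigma_n=\sigma\exp(\Delta^{1/4}h)$. Let $\mu_n\to\mu_*$ and $\mu_n'\to\mu_*'$ uniformly on compact sets. Suppose Assumption 1 holds for $(\mu,\sigma)$, $(\mu_*,\sigma)$ and $(\mu_n,\sigma_n)$. Denote by $\mathbb P$ and $\mathbb P_n$ the laws under $(\mu,\sigma)$ and $(\mu_n,\sigma_n)$, and put*
$$\Gamma=\int_0^T\frac{\mu_*-\mu}{\sigma}(Y_t)\,dW_t-\frac12\int_0^T\Big(\frac{\mu_*-\mu}{\sigma}\Big)^2(Y_t)\,dt.$$

*(i) The restrictions of $\mathbb P_n$ and $\mathbb P$ to $\mathcal G_n$ are mutually contiguous, and under $\mathbb P$,*
$$\log\frac{d\mathbb P_n|_{\mathcal G_n}}{d\mathbb P|_{\mathcal G_n}}=\Gamma+Q_n-\frac12I_n+o_p(1). \tag{6}$$

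*(ii) Under $\mathbb P$, $(Q_n,I_n,\Gamma)\Rightarrow(\sqrt I\,Z,I,\Gamma)$, with $I$ in (3).*

*(iii) If $\mu_*=\mu$, then $\Gamma=0$ and (i) also holds with $\mathcal O_n$ in place of $\mathcal G_n$.*

We note three features of this expansion.

**(A) The information depends on the path only through its range.** Each stretch of the range of length $\sigma\sqrt\Delta$ contributes $c_1$ to the information about $\log\sigma$. The time spent there does not enter the limit.

**(B) Roughness is the efficient statistic.** For constant $\sigma$, take the kernel (4) and the bandwidth $b=\sigma\sqrt\Delta$ in (2). Then $D^2/N=nb^3\tilde f'^2/\tilde f$. A volatility larger than the hypothesized one makes $\tilde f$ smoother and $Q_n$ larger.

**(C) No information about the drift is lost if the endpoints are kept.** The term $\Gamma$ is the log likelihood ratio of the complete continuous record.

### 2.2 Specification test

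Consider testing $H_0$: the volatility function is $\sigma$, with the drift unspecified.

**Corollary 1.** *In Theorem 1, suppose that $\mu_*=\mu$ and that $h\neq0$ almost everywhere. Let $0<\alpha<1$.*

*(i) Under $\mathbb P$, $Q_n/\sqrt{I_n}\Rightarrow N(0,1)$. The test that rejects when $Q_n>z_\alpha\sqrt{I_n}$ has limiting power $\mathbb E\Phi(\sqrt I-z_\alpha)$ under $\mathbb P_n$.*

*(ii) Let $k_\alpha$ be the $(1-\alpha)$ quantile of $\sqrt IZ-I/2$. Every sequence of density-based tests with limiting size at most $\alpha$ under $\mathbb P$ has limiting power under $\mathbb P_n$ at most*
$$\mathbb P(\sqrt IZ+I/2>k_\alpha). \tag{7}$$
*The test that rejects when $Q_n-I_n/2>k_\alpha$ attains (7).*

*(iii) Suppose $I_\infty=c_1\int_{\mathcal S}h^2/\sigma<\infty$. For every $T$, (7) is at most $\Phi(\sqrt{I_\infty}-z_\alpha)$. If the diffusion is recurrent, the limiting power in (i) tends to this bound as $T\to\infty$.*

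The critical value $k_\alpha$ depends on the drift, whereas the test in (i) does not. Part (iii) concerns the iterated limit, first $n\to\infty$ and then $T\to\infty$. It says that a longer span cannot raise the local power above a fixed ceiling.

**Remark 1.** Suppose that the null diffusion is stationary with density $f$ and that $h$ is bounded. Take
$$\mu_n=\frac{(\sigma_n^2f)'}{2f}=e^{2\Delta^{1/4}h}\,(\mu+\Delta^{1/4}\sigma^2h').$$
Then $\mu_*=\mu$, and every observation has density $f$ under both hypotheses. Theorem 1 and Corollary 1 apply to these alternatives.

The next result describes fixed alternatives.

**Theorem 2.** *Suppose the data come from $(\mu_*,\sigma_*)$ satisfying Assumption 1. For any $h,\sigma\in C^2(\mathcal S)$ with $\sigma>0$,*
$$\Delta^{1/4}Q_n(h;\sigma)\xrightarrow{p}\int_{\mathcal R}\Big\{c_0-m\Big(\frac{\sigma(y)}{\sigma_*(y)}\Big)\Big\}\frac{h(y)}{\sigma(y)}\,dy.$$

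The expression in braces has the sign of $\sigma_*-\sigma$. Hence the test in Corollary 1(i) is consistent when $h(\sigma_*-\sigma)>0$ almost everywhere, whether or not the marginal law has changed. As $h$ varies, the limits determine $\sigma_*$ on $\mathcal R$.

### 2.3 The special case of a scale parameter

Let $\sigma=\beta\sigma_0$, where $\sigma_0$ is known and $\beta$ lies in the interior of a compact interval $\mathcal B\subset(0,\infty)$. The drift is unknown. Let $\hat\beta$ be a measurable minimizer of $|Q_n(1;b\sigma_0)|$ over $b\in\mathcal B$.

**Theorem 3.** *Suppose Assumption 1 holds for $(\mu,b\sigma_0)$, $b\in\mathcal B$. Put $I=c_1\int_{\mathcal R}dy/\sigma(y)$ and $\beta_\tau=\beta\exp(\tau\Delta^{1/4})$. For each fixed $\tau$, under $(\mu,\beta_\tau\sigma_0)$,*
$$\Delta^{-1/4}\log(\hat\beta/\beta_\tau)\Rightarrow Z/\sqrt I. \tag{8}$$
*For all density-based estimators $\tilde\beta_n>0$, and every bounded continuous loss $l\ge0$ that is even and nondecreasing on $[0,\infty)$,*
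$$\lim_{A\to\infty}\liminf_{n\to\infty}\sup_{|\tau|\le A}\mathbb E_{\beta_\tau}\,l\big(\Delta^{-1/4}\log(\tilde\beta_n/\beta_\tau)\big)\ge\mathbb E\,l(Z/\sqrt I). \tag{9}$$

For Brownian motion with unknown scale, the information about $\log\sigma$ in (6) is $c_1R\sqrt n$, where $R$ is distributed as the range of a standard Brownian motion on $[0,1]$. Since $\mathbb ER=\sqrt{8/\pi}$, its mean is about $1.76\sqrt n$. The ordered sample has information $2n$.

**Remark 2.** Take $\mathcal S=\mathbb R$ and constant $\sigma$. The autoregression $Y_i=Y_{i-1}+\Delta\mu(Y_{i-1})+\sigma\sqrt\Delta\,e_i$, with standard normal $e_i$, is a persistent time series version of the normal-noise model of Zhao and Hernandez-Bejarano (2026). For compactly supported $\mu$, Girsanov's theorem bounds its Kullback–Leibler distance from the sampled diffusion by $O(\Delta)$. By localization, the total variation distance tends to zero under Assumption 1. The results above, with constant $h$, therefore hold for this autoregression.

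## References

Aït-Sahalia, Y. (1996). Testing continuous-time models of the spot interest rate. *Review of Financial Studies*, 9:385–426.

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields*, 131:528–552.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 18:1848–1869.

Bouleau, N. and Yor, M. (1981). Sur la variation quadratique des temps locaux de certaines semimartingales. *Comptes Rendus de l'Académie des Sciences, Série I*, 292:491–494.

Chen, S. X., Gao, J., and Tang, C. Y. (2008). A test for model specification of diffusion processes. *Annals of Statistics*, 36:167–198.

Diaconis, P. and Freedman, D. (1980). De Finetti's theorem for Markov chains. *Annals of Probability*, 8:115–130.

Dohnal, G. (1987). On estimating the diffusion coefficient. *Journal of Applied Probability*, 24:105–114.

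Gao, J. and King, M. (2004). Adaptive testing in continuous-time diffusion models. *Econometric Theory*, 20:844–882.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM: Probability and Statistics*, 5:225–242.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Mathematics Doklady*, 10:1174–1176.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hong, Y. and Li, H. (2005). Nonparametric specification testing for continuous-time models with applications to term structure of interest rates. *Review of Financial Studies*, 18:37–84.

Jacod, J. (1998). Rates of convergence to the local time of a diffusion. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 34:505–544.

Jeganathan, P. (1983). Some asymptotic properties of risk functions when the limit of the experiment is mixed normal. *Sankhyā, Series A*, 45:66–87.

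Jiao, S., Wu, Y., and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

Kim, K. H., Zhang, T., and Wu, W. B. (2015). Parametric specification test for nonlinear autoregressive models. *Econometric Theory*, 31:1078–1101.

Kutoyants, Y. A. (2004). *Statistical Inference for Ergodic Diffusion Processes*. Springer, London.

Martin, V., Nishiyama, Y., Stachurski, J., and Xie, Y. (2026). A new approach to goodness of fit for ergodic Markov processes. arXiv:2608.03088.

Perkins, E. (1982). Local time is a semimartingale. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 60:79–117.

Pritsker, M. (1998). Nonparametric density estimation and tests of continuous time interest rate models. *Review of Financial Studies*, 11:449–487.

Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. *Mathematica Scandinavica*, 2:195–223.

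Zhao, Z. and Hernandez-Bejarano, M. D. (2026). Density estimation and specification testing for nonparametric regression models. *Borradores de Economía* 1358, Banco de la República.

# Appendix

## A Proofs

The score of the order statistics is the conditional expectation of the score of the ordered sample. The latter has size $n^{1/2}$, and we need its conditional expectation up to $o(n^{1/4})$. Lemmas 1–4 control remainder terms. Lemmas 5–7 compute the conditional expectation by cutting the path and reassembling the pieces.

**Notation.** In the lemmas, $X_0=0$ and $X_t=\xi_1+\dots+\xi_t$, with iid standard normal $\xi_t$. The $\sigma$-field $\mathcal G$ is generated by $X_n$ and the order statistics of $X_1,\dots,X_n$. We write $\phi$ for the standard normal density, $Pf=\phi*f$, and $\hat f(\omega)=\int e^{-i\omega x}f(x)dx$. The constants $C,c>0$ may change from line to line, and $\varepsilon>0$ is arbitrarily small.

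The site $z$ ranges over $[-C\sqrt n,C\sqrt n]$, and $H$ is a deterministic function on this interval with $|H|\le C$. Put
$$N=N_z=\sum_{t=1}^nK(X_t-z),\quad D=D_z=\sum_{t=1}^nK'(X_t-z),\quad \bar N=\max(N,1),\quad\chi_z=\chi(N/n^{1/8}).$$
A denominator $N$ is read as $\bar N$. The two agree wherever $\chi_z\ne0$.

We write $R\prec V$, or $R=O_\prec(V)$, if $\|R/V\|_p=O(n^\varepsilon)$ for all $p<\infty$ and $\varepsilon>0$. All bounds are uniform in $z$, $H$ and any other parameters. The relation $\prec$ is preserved by sums, products and maxima over $t\le n$, and it passes to integrals by Minkowski's inequality. Note that $\exp(C\max_t|\xi_t|)\prec1$.

A function $\psi(x,y)$, which may depend on $n$ and on parameters, is *local* if
$$|\psi(x,y)|\le(\log n)^C\exp(-|x|/\ell+C|y-x|)$$
for a decay length $\ell\le(\log n)^C$. We always take $\ell$ larger than a sufficiently large constant. Put
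$$\psi_t=\psi(X_{t-1}-z,X_t-z),\qquad\langle\psi\rangle=\iint\psi(x,y)\phi(y-x)\,dx\,dy.$$
We call $\psi$ *centered* if $\langle\psi\rangle=0$, and a *martingale function* if $\int\psi(x,y)\phi(y-x)dy=0$ for all $x$. A function $g$ of one variable is a *step* if $g-a\mathbf 1_{(0,\infty)}$ is local for some $|a|\le(\log n)^C$. In that case $g(y)-g(x)$ is local.

Finally,
$$U(\psi^1,\dots,\psi^k)=\sum_{t_1,\dots,t_k\text{ distinct}}\psi^1_{t_1}\cdots\psi^k_{t_k}.$$
Here a function of one variable is read as a function of $y$. Thus $N=U(K)$ and $D=U(K')$.

The first lemma is a version of the decomposition of Gordin (1969).

**Lemma 1.** *Every centered local $\psi$ equals $\tilde\psi(x,y)+g(x)-g(y)$, where $\tilde\psi$ is a local martingale function and $g$ is a step, both with the decay length of $\psi$. If $\psi(x,y)=f(x)$, then $g-Pg=f$ and $\tilde\psi=\tilde f:=g(y)-Pg(x)$. For two such functions,*
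$$\langle\tilde f_1\tilde f_2\rangle=\mathcal V(f_1,f_2):=\frac1{2\pi}\int\hat f_1\overline{\hat f_2}\,\coth(\omega^2/4)\,d\omega. \tag{10}$$

*Proof.* Let $f(x)=\int\psi(x,y)\phi(y-x)dy$. This function is local and has integral zero, so $F(x)=\int_{-\infty}^xf$ is local. Define $\rho$ by $\hat\rho=\omega^2/(e^{\omega^2/2}-1)$. It decays exponentially, for the same reason as $K$.

Put $g_1(x)=-\int_{-\infty}^x\rho*F$, which is a step. The derivatives of $g_1-Pg_1$ and of $Pf$ both have Fourier transform $-\omega^2\hat\phi\hat F$, and both functions vanish at $-\infty$. Hence $g=f+g_1$ solves $g-Pg=f$, and $\tilde\psi=\psi-g(x)+g(y)$ is a martingale function. None of these operations changes the decay length.

For fixed $\xi$, applying $1-P$ to $x\mapsto\tilde f(x,x+\xi)$ gives $f(x+\xi)-Pf(x)$. So $\tilde f(\cdot,\cdot+\xi)$ has Fourier transform $\hat f\,(e^{i\omega\xi}-\hat\phi)/(1-\hat\phi)$. Plancherel's theorem and $\mathbb E|e^{i\omega\xi}-\hat\phi|^2=1-\hat\phi^2$ give (10). ♢

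A *site martingale of degree* $d\ge1$ is a finite sum of processes $M_t=\sum_{s\le t}A_{s-1}\psi_s$, where $\psi$ is a local martingale function, $A$ is adapted, and $\max_s|A_s|\prec\bar N^{(d-1)/2}$. Let $V_z$ be the event $\{\min_{0\le t\le n}|X_t-z|\le\log^2n\}$.

**Lemma 2.** *(i) For local $\psi$, $\sum_t|\psi_t|\prec\bar N\prec\sqrt n$.*

*(ii) A site martingale of degree $d$ satisfies $\max_t|M_t|\prec\bar N^{d/2}$. For every interval $B$, $\int_BH(z)M_n\,dz\prec|B|^{1/2}n^{d/4}$.*

*(iii) If $R_z\prec\bar N^{-j/2}$ with $j\in\{-1,0,1,2\}$, then for $1\le u\le n$,*
$$\mathbb E\int|R_z|\,\mathbf 1\{V_z,\ \bar N\le u\}\,dz=O(n^\varepsilon u^{1-j/2}). \tag{11}$$

*Proof.* For a square integrable martingale started at zero, Theorem 2.1 of Bercu and Touati (2008) states that
$$\mathbb P(|M_t|\ge x,\ [M]_t+\langle M\rangle_t\le v)\le2e^{-x^2/(2v)},$$
where $[M]$ and $\langle M\rangle$ are the quadratic and predictable variations. Let $V=1+[M]_n+\langle M\rangle_n$, and suppose $\mathbb EV\le n^C$. Splitting according to the dyadic size of $V$ gives $\mathbb P(|M_t|\ge x\sqrt V)\le2Je^{-x^2/4}+n^C2^{-J}$ for every integer $J\ge1$. Taking $J$ of order $\log n+x^2$ yields
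$$\max_t|M_t|\prec\sqrt V. \tag{12}$$

(i) It suffices to bound $E=\sum_te^{-|X_{t-1}-z|/\ell}$. Apply Lemma 1 to the centered function $e^{-|x|/\ell}-2\ell K(y)$, and then apply (12). This gives $E-2\ell N\prec(1+E)^{1/2}$, and hence $E\prec\bar N$. From any starting point, $\mathbb EE\le C\ell\sqrt n$. The Markov property then gives $\mathbb EE^p\le p!\,(C\ell\sqrt n)^p$, so $\bar N\prec\sqrt n$.

(ii) By (i), $V\prec\bar N^d$, and (12) gives the first claim. The process $\int_BHM_t\,dz$ is a martingale. By the Cauchy–Schwarz inequality, its quadratic variation is at most
$$C\max_s\Big(\int|\psi_s|\,dz\Big)\int_B\max_sA_s^2\sum_s|\psi_s|\,dz\prec|B|\,n^{d/2}.$$
Burkholder's inequality gives the second claim.

(iii) Consider the visits of the walk to $[z-\log^2n,z+\log^2n]$. Suppose the walk starts in this interval and avoids it for the next $t\le n$ steps. Then either some step exceeds $2\log^2n$ in size, or the first $t$ partial sums all have the same sign. The latter event has probability $2\binom{2t}{t}4^{-t}$ for $t\geq1$ [Sparre Andersen (1954)]. So the probability of no return within $t$ steps is at most $C(t+1)^{-1/2}$.

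This has two consequences. By time reversal,
$$\int\mathbb P(\text{the first visit is at time }t)\,dz\le C(t+1)^{-1/2}\log^2n.$$
Also, a gap between visits, truncated at $s\le n+1$, has conditional mean at most $C\sqrt s$. By Markov's inequality, $k$ successive gaps add up to at least $s$ with probability at most $Ck/\sqrt s$. Therefore
$$\int\mathbb P(\text{the number of visits lies in }[1,k])\,dz\le Ck\log^2n\sum_{t=0}^n\frac1{\sqrt{(t+1)(n-t+1)}}\le Ck\log^2n.$$
The number of visits is $\prec\bar N$ by (i). Hence $\int\mathbb P(V_z,\bar N\le u)\,dz=O(n^\varepsilon u)$. Summing over dyadic values of $\bar N$ gives (11). ♢

Since $\bar N\prec\sqrt n$, (11) holds without the restriction $\bar N\le u$ if we put $u=\sqrt n$ on the right. For large $n$, $\chi_z=0$ off $V_z$. Let $\mathcal R_X=[\min_{t\ge1}X_t,\max_{t\ge1}X_t]$. Unless some step exceeds $\log^2n$ in size, $V_z$ holds for all $z\in\mathcal R_X$. Outside $\mathcal R_X$ it holds on a set of length at most $4\log^2n$. Thus (11) implies
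$$\mathbb E\int|R_z|\,|\chi_z-\mathbf 1_{\mathcal R_X}(z)|\,dz=O(n^{1/8+\varepsilon})\qquad\text{if }R_z\prec1. \tag{13}$$

An *iterated sum* is a process $J_t=\sum_{t_1<\dots<t_k\le t}\psi^1_{t_1}\cdots\psi^k_{t_k}$ with local $\psi^i$. Give each $\psi^i$ a weight of 1 or 2, where weight 1 is allowed only if $\psi^i$ is centered. The *degree* is the sum of the weights. Write $N(t)=\sum_{s\le t}K(X_s-z)$.

**Lemma 3.** *An iterated sum of degree $d$ satisfies, uniformly in $t\le n$,*
$$J_t=aN(t)^{d/2}+\sum_{0\le r<d/2}N(t)^rM^{(r)}_t+O_\prec(\bar N^{(d-1)/2}). \tag{14}$$
*Here $a\prec1$ is deterministic and vanishes for odd $d$, and $M^{(r)}$ is a site martingale of degree $d-2r$. In particular, $\max_t|J_t|\prec\bar N^{d/2}$.*

*Proof.* We use induction on the length $k$, starting from $J=1$ for $k=0$. Write $J_t=\sum_{s\le t}J'_{s-1}\psi_s$, where $J'$ has length $k-1$.

Suppose first that $\psi$ has weight 1. With $g_s=g(X_s-z)$, Lemma 1 and summation by parts give
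$$J_t=\sum_{s\le t}J'_{s-1}\tilde\psi_s+J'_0g_0-J'_tg_t+\sum_{s\le t}(J'_s-J'_{s-1})g_s.$$
The first term is a site martingale of degree $d$. The next two are $O_\prec(\bar N^{(d-1)/2})$. The last term vanishes if $k=1$. Otherwise it is an iterated sum of length $k-1$ with final function $\psi^{k-1}(x,y)g(y)$. Giving this function weight 2 makes the degree $d$ or $d-1$, and the induction hypothesis applies.

Suppose now that $\psi$ has weight 2. Then $\psi-\langle\psi\rangle K(y)$ is centered, and by the previous case it contributes $O_\prec(\bar N^{(d-1)/2})$. It remains to treat $\sum_{s\le t}J'_{s-1}\nabla N(s)$, where $\nabla$ is the backward difference. Insert (14) for $J'$, which has degree $d-2$. Its remainder contributes $O_\prec(\bar N^{(d-1)/2})$ by Lemma 2(i). For $r\ge1$,
$$N(s-1)^r\,\nabla N(s)=\frac{\nabla(N^{r+1})(s)}{r+1}+O\big(\max_t|N(t)|^{r-1}\,|\nabla N(s)|^2\big),$$
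and for $r=0$ there is no error. These errors contribute $O_\prec(\bar N^{(d-2)/2})$. So the leading term of $J'$ produces the leading term of (14).

For a site martingale $M$ of degree $d-2-2r$,
$$\sum_{s\le t}M_{s-1}\nabla(N^{r+1})(s)=N(t)^{r+1}M_t-\sum_{s\le t}N(s-1)^{r+1}\nabla M_s-\sum_{s\le t}\nabla(N^{r+1})(s)\,\nabla M_s.$$
The second term is a site martingale of degree $d$. The third is $O_\prec(\bar N^r\,\bar N^{(d-3-2r)/2}\,\bar N)=O_\prec(\bar N^{(d-1)/2})$. This proves (14). ♢

Bounding a term of size $\bar N^{-1/2}$ site by site gives only $n^{1/4+\varepsilon}$ after integration. The next lemma supplies the cancellation that we need.

**Lemma 4.** *There is $\delta>0$, depending only on the degrees involved, such that the following hold.*

*(i) Let $J$ be an iterated sum of degree at most $2r-1$. Let $\theta_z$ be $1$ or $g(X_n-z)$, where $g$ is a fixed bounded step with constant decay length. Then*
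$$\mathbb E\Big|\int H\chi_z\theta_z\,J_nN^{-r}\,dz\Big|=O(n^{1/4-\delta}).$$

*(ii) For centered local functions $f_1,f_2$ of one variable,*
$$\mathbb E\Big|\int H\chi_z\Big\{\frac{U(f_1)U(f_2)}N-\mathcal V(f_1,f_2)\Big\}dz\Big|=O(n^{1/2-\delta}).$$

*Proof.* In (i), Lemma 3 writes $J_nN^{-r}$ as $O_\prec(\bar N^{-1})$ plus terms $M_nN^{-q}$, where $M$ is a site martingale of degree $2q-1$. In (ii), Lemmas 1 and 2 give
$$U(f_1)U(f_2)=U(\tilde f_1,\tilde f_2)+\mathcal V(f_1,f_2)N+O_\prec(\bar N^{1/2}),$$
and $U(\tilde f_1,\tilde f_2)$ is the terminal value of a site martingale of degree 2. The $O_\prec$ terms are covered by (11). It therefore suffices to show that
$$\mathbb E\Big|\int H\chi_z\theta_zM_nN^{-q}dz\Big|=O(n^{1/2-j/4-\delta})$$
when $M$ has degree $d=2q-j$ and $j\in\{0,1\}$.

Put $\kappa=1/\{16(q+1)\}$, $u=n^{1/2-\kappa}$ and $w(x)=\chi(x/u)x^{-q}$. By (11), replacing $\chi_zN^{-q}$ with $w(N)$ costs $O(n^\varepsilon u^{1-j/2})$, which is small enough. Note that $|w|\le u^{-q}$ and $|w'|\le Cu^{-q-1}$.

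Split the sites into $O(n^{1/4})$ intervals $B$ of length $n^{1/4}$, with left endpoints $z_B$. We have $\partial_zN=-D$, and $D$ is a site martingale of degree 1 plus $O_\prec(1)$. So Lemma 2(ii) gives $N_z-N_{z_B}\prec n^{3/8}$ for $z\in B$. Also $\sum_B\int_B|\theta_z-\theta_{z_B}|^2dz=O(n^{1/4})$. There are now three contributions.

- Replacing $w(N_z)$ with $w(N_{z_B})$ costs $O_\prec(n^{1/2}u^{-q-1}n^{3/8}n^{d/4})$.
- Replacing $\theta_z$ with $\theta_{z_B}$ costs $O_\prec(n^{1/8}n^{1/4}u^{-q}n^{d/4})$, by the Cauchy–Schwarz inequality.
- What remains is at most $Cu^{-q}\sum_B|\int_BHM_n\,dz|\prec u^{-q}n^{1/4}n^{1/8}n^{d/4}$, by Lemma 2(ii).

Each of these is $O_\prec(n^{1/2-j/4-1/16})$. ♢

For functions $a,b$ of one variable, put $[a,b](x,y)=a(x)b(y)/\phi(y-x)$, so that $\langle[a,b]\rangle=\int a\int b$. Write $R\equiv R'$ if $\mathbb E(R-R'\mid\mathcal G)=0$. The second identity below is a weighted form of the block switches used for Markov chains by Diaconis and Freedman (1980).

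**Lemma 5.** *Suppose that all functions of two variables below are local. For $s<t$,*
$$[a_1,b_1]_s\,[a_2,b_2]_t\equiv[a_1,a_2]_s\,[b_1,b_2]_t. \tag{15}$$
*Moreover,*
$$\sum_{r<s<t}[a_1,b_1]_r[a_2,b_2]_s[a_3,b_3]_t\sum_{i\ne r,s,t}\psi_i\ \equiv\sum_{r<s<t}[a_1,b_2]_r[a_3,b_1]_s[a_2,b_3]_t\sum_{i\ne r,s,t}\psi_i. \tag{16}$$

*Proof.* The path has density $\prod_t\phi(x_t-x_{t-1})$. Multiplication by $[a,b]_t$ replaces the $t$-th factor with $a(x_{t-1}-z)b(x_t-z)$. A permutation of $x_1,\dots,x_{n-1}$ preserves Lebesgue measure and every $\mathcal G$-measurable variable.

For (15), reverse the block $x_s,\dots,x_{t-1}$. The product of the remaining factors is unchanged because $\phi$ is even.

For (16), exchange the blocks $x_r,\dots,x_{s-1}$ and $x_s,\dots,x_{t-1}$. This preserves the collection of pairs $(x_{i-1},x_i)$ other than the three cuts. The cuts move to $r$, $r+t-s$ and $t$, where they carry $[a_1,b_2]$, $[a_3,b_1]$ and $[a_2,b_3]$. Now sum over the triples. ♢

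Let $\gamma_w(x)=\pi^{-1/2}e^{-(x-w)^2}$ and $\dot\gamma_w=\partial_w\gamma_w$. Write $\gamma=\gamma_0$ and $\dot\gamma=\dot\gamma_0$. Then
$$\int\gamma_w(x)\gamma_w(y)\,dw=\phi(y-x),\qquad[\gamma_w,\gamma_w](x,y)=\sqrt{2/\pi}\,e^{-2\{(x+y)/2-w\}^2}. \tag{17}$$
Say that $a$ is *based at* $w$ if $|a(x)|\le C\gamma_w(x)e^{C|x-w|}$. If $a$ and $b$ are based at $w$, then (17) gives
$$|[a,b](x,y)|\le Ce^{-|x-w|+C|y-x|}. \tag{18}$$
In particular, $[a,b]$ is local, uniformly in $|w|\le\log^2n$.

Call $R_z$ *negligible* if, for some $\delta>0$,
$$\mathbb E\Big|\mathbb E\Big(\int H\chi_zR_z\,dz\ \Big|\ \mathcal G\Big)\Big|=O(n^{1/4-\delta}).$$

**Lemma 6.** *Let $a,b$ be based at $w$ with $\int a=\int b=0$, and let $\psi$ be centered and local. Then $U([a,b],\psi)/N$ is negligible, uniformly in $|w|\le\log^2n$.*

*Proof.* Put $p=[a,b]$ and $g=[\gamma_w,\gamma_w]$. Expand $U(p,\psi)N^2=U(p,\psi)U(K)^2$ according to which indices coincide. The result is $U(p,\psi,K,K)$ plus iterated sums of degree at most 5. Indeed, any coincidence leaves either two functions, or three functions of which one is $p$ or $\psi$. Since $K(y)-g$ is centered, $U(p,\psi,K,K)-U(p,\psi,g,g)$ is also a sum of iterated sums of degree at most 5.

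Apply (16) to $U(p,\psi,g,g)$, once for each position of $p$ among $p,g,g$. On the right side of (16), $a$ and $b$ lie in different brackets. The three brackets are therefore $[a,\gamma_w]$, $[\gamma_w,b]$ and $g$, in some order. The first two are centered, as is $\psi$, so the right side consists of iterated sums of degree 5.

Thus $U(p,\psi)N^2$ is equivalent under $\equiv$ to a finite sum of iterated sums of degree at most 5. Since $N$ and $\chi_z$ are $\mathcal G$-measurable, Lemma 4(i) with $r=3$ completes the proof. ♢

**Lemma 7.** *The variable $U([\dot\gamma,\dot\gamma])-\{D^2/(4N)-c_0\}$ is negligible.*

*Proof.* Put $p=[\dot\gamma,\dot\gamma]$, $g=[\gamma,\gamma]$, $u=[\dot\gamma,\gamma]$ and $v=[\gamma,\dot\gamma]$.

*Step 1: a quadratic form.* We have
$$N\,U(p)=U(p,g)+U(p,K-g)+U(pK).$$
After division by $N$, the second term is negligible by Lemma 6. The third is negligible by Lemma 4(i), since $p(x,y)K(y)$ is centered. By (15), $U(p,g)\equiv\{U(u,u)+U(v,v)\}/2$. It remains to show that $U(u,u)/N$ and $U(v,v)/N$ each differ from $D^2/(4N)-c_0$ by a negligible term.

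*Step 2: replacing $u$ with an additive function.* Let $k=-K'/2$. The definition (4) says that $K+PK=2\gamma$, so $k+Pk=\dot\gamma$. Lemma 1 gives a fixed step $f$, with constant decay length, such that $f-Pf=k$. Put
$$u^*(x,y)=f(x)-Pf(y),$$
which is centered and local. We claim that
$$u-u^*=\int\big([b_w,\dot\gamma_w]+[\dot\gamma_w,\tilde b_w]\big)\,dw, \tag{19}$$
where $b_w$ and $\tilde b_w$ have integral zero, and $e^{c|w|}b_w$ and $e^{c|w|}\tilde b_w$ are based at $w$.

To prove this, write $Gf=\gamma*f$, so that $G^2=P$. Let $j=-GK/2$, so that $j'=Gk=Gf-GPf$. Define the following functions of $x$:
$$A_w=\{f-Gf(w)\}\gamma_w-j(w)\dot\gamma_w,\qquad B_w=-\{Pf-GPf(w)\}\gamma_w-j(w)\dot\gamma_w.$$
Both have integral zero. Both are bounded by $C\gamma_w(x)e^{-c|w|+C|x-w|}$, because $f$ and $Pf$ approach their limits exponentially fast. By (17) and an integration by parts in $w$,
$$u^*(x,y)\,\phi(y-x)=\int\{A_w(x)\gamma_w(y)+\gamma_w(x)B_w(y)\}\,dw.$$
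Furthermore,
$$\int A_w\,dw=f-Pf+Pk=\dot\gamma,\qquad\int B_w\,dw=-Pf+P^2f+Pk=0. \tag{20}$$
Set
$$b_w=\int_{-\infty}^wA_s\,ds-\dot\gamma\,\mathbf 1_{\{w>0\}},\qquad\tilde b_w=\int_{-\infty}^wB_s\,ds.$$
These have integral zero in $x$, and another integration by parts gives (19).

For the bounds, if $x\ge w$ we use $\gamma_{w-s}(x)\le\gamma_w(x)e^{-s^2}$ for $s\ge0$. If $x<w$, we use (20) to integrate over $(w,\infty)$ instead. This gives the required bound for $\tilde b_w$. It also gives it for $b_w$, apart from the term $\dot\gamma(x)(\mathbf 1_{\{x<w\}}-\mathbf 1_{\{w>0\}})$. That term is nonzero only if $w$ lies between $0$ and $x$, and then $\gamma(x)\le\gamma_w(x)e^{-w^2}$. The claim follows.

*Step 3: conclusion.* Insert (19) into
$$U(u,u)-U(u^*,u^*)=U(u-u^*,u+u^*).$$
By (18), the part $|w|>\log^2n$ is $O_\prec(n^{-10})$. After division by $N$, the rest is negligible by Lemma 6.

Next, $U(u^*,u^*)=U(u^*)^2-U(u^{*2})$, and telescoping gives
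$$U(u^*)=-D/2+f(-z)-f(X_n-z).$$
So $\{U(u^*)^2-D^2/4\}/N$ is negligible by Lemma 4(i) and (11), with $f(-z)$ absorbed into $H$. By Lemma 4(i), $U(u^{*2})/N-\langle u^{*2}\rangle$ is also negligible. Since $u^*(y,x)=\tilde k(x,y)$, formula (10) gives $\langle u^{*2}\rangle=\mathcal V(k,k)=c_0$.

For $v$, exchange $x$ and $y$ in (19) and use $v^*(x,y)=u^*(y,x)$. Then $U(v^*)=-D/2+Pf(X_n-z)-Pf(-z)$, and the same argument applies. ♢

We record one more identity. By (10) and a change of variable,
$$m(\lambda)=\frac{\mathcal V\big(K'(\cdot/\lambda),K'(\cdot/\lambda)\big)}{4\lambda},\qquad\text{so that}\qquad c_1=-\frac14\mathcal V(K',K'+2xK''). \tag{21}$$

**Proof of Theorem 1.**

*Step 1: localization.* By conditioning, we may take $Y_0=y_0$ to be fixed. Let $\mathcal K\subset\mathcal S$ be a compact interval with $y_0$ in its interior. Multiply $\mu,\mu_*,\mu_n$ and $h$ by a smooth compactly supported function that equals one near $\mathcal K$. Extend $\sigma$ from a neighborhood of $\mathcal K$ to a positive $C^2$ function on $\mathbb R$ that is constant outside a bounded set.

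Each diffusion agrees with its modified version until it leaves $\mathcal K$. On paths that stay in $\mathcal K$, the variables $Q_n$, $I_n$ and $\Gamma$ are unchanged. The modified $\mathbb P_n$ converge weakly to the modified law of $(\mu_*,\sigma)$. Hence the upper limits of the total variation distances between original and modified laws tend to zero as $\mathcal K\uparrow\mathcal S$. Contiguity, convergence in law, and expansions of likelihood ratios in probability are stable under such approximations. We may therefore work with the modified coefficients.

*Step 2: the score in a reference family.* For $|\tau|\le A$, put $\vartheta=\tau\Delta^{1/4}$, $\sigma_\vartheta=\sigma e^{\vartheta h}$ and $\Lambda_\vartheta(y)=\int_{y_0}^y1/\sigma_\vartheta$. Let $\mathbb M_\tau$ be the law under which $\Lambda_\vartheta(Y)$ is a standard Brownian motion, with expectation $\mathbb E_\tau$. Under $\mathbb M_\tau$, $X_t=\Lambda_\vartheta(Y_{t\Delta})/\sqrt\Delta$ is the walk of the lemmas, and $\mathcal G=\mathcal G_n$.

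Put $H(z)=h(\Lambda_\vartheta^{-1}(\sqrt\Delta z))$. It is supported in $[-C\sqrt n,C\sqrt n]$ and satisfies $|H'|\le Cn^{-1/2}$. With the data held fixed, $\partial_\vartheta X_t=-\int_0^{X_t}H$. The ordered sample has log density $-\sum_t\{\xi_t^2/2+\vartheta h(Y_{t\Delta})\}$, up to a term free of $\vartheta$. Its score is therefore
$$S=\sum_{t=1}^n\Big\{\xi_t\int_{X_{t-1}}^{X_t}H-H(X_t)\Big\}.$$

By Gaussian integration by parts, the summands are martingale differences. So are the variables $\int H(z)[\dot\gamma,\dot\gamma]_t\,dz$. By (17), $\int_{\mathbb R}[\dot\gamma,\dot\gamma]_t\,dz=1-\xi_t^2$, so the two differences cancel when $H$ is constant. In general their sum is bounded by $Cn^{-1/2}(1+|\xi_t|^3)$. Hence
$$\Big\|S+\int H\,U([\dot\gamma,\dot\gamma])\,dz\Big\|_2=O(1).$$
We have $U([\dot\gamma,\dot\gamma])\prec\bar N^{1/2}$, and this variable is $O_\prec(n^{-10})$ off $V_z$. By (11) with $j=-1$, inserting $\chi_z$ into the integral costs $O(n^{3/16+\varepsilon})$ in $L^1$.

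Let $L_\tau$ be the Lebesgue density, under $\mathbb M_\tau$, of $Y_T$ and the order statistics of $Y_\Delta,\dots,Y_{(n-1)\Delta}$. It is a finite sum of positive densities that are continuously differentiable in $\tau$. Thus
$$s_\tau:=\partial_\tau\log L_\tau=\Delta^{1/4}\,\mathbb E_\tau(S\mid\mathcal G).$$
A change of variable in (5) gives
$$q_\tau:=Q_n(h;\sigma_\vartheta)=\Delta^{1/4}\int_{\mathcal R_X}H\chi_z\Big\{c_0-\frac{D^2}{4N}\Big\}dz.$$
Lemma 7 and (13) now yield
$$\sup_{|\tau|\le A}\mathbb E_\tau|s_\tau-q_\tau|\to0. \tag{22}$$

*Step 3: the derivative of $q_\tau$.* Differentiate (5) in $\vartheta$, with $y$ and the data fixed. For $z=\Lambda_\vartheta(y)/\sqrt\Delta$,
$$\partial_\vartheta(X_t-z)=-H(z)(X_t-z)+O\big(n^{-1/2}|X_t-z|^2\big).$$
The functions $K+xK'$ and $xK''$ are centered. Hence
$$\partial_\vartheta N=HN+O_\prec(\bar N^{1/2}),\qquad\partial_\vartheta D=-H\,U(xK'')+O_\prec(1),$$
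and, where $\chi_z\ne0$,
$$\partial_\vartheta\Big\{c_0-\frac{D^2}{4N}\Big\}=H\,\frac{U(K')\,U(K'+2xK'')}{4N}+O_\prec(\bar N^{-1/2}).$$
By Lemma 4(ii), (11), (13) and (21), this term contributes $-c_1\sqrt\Delta\int_{\mathcal R_X}H^2dz+o(1)=-I_n+o(1)$ to $\partial_\tau q_\tau$, in $L^1$.

Two other factors depend on $\vartheta$. The factor $1/\sigma_\vartheta$ contributes $-\sqrt\Delta\int_{\mathcal R_X}H^2\chi_z\{c_0-D^2/(4N)\}dz$, which is $o(1)$ by Lemma 4(ii) and (13). The derivative of the cutoff is $O_\prec(1)$ and vanishes unless $n^{1/8}\le N\le2n^{1/8}$, so it contributes $o(1)$ by (11). Thus
$$\sup_{|\tau|\le A}\mathbb E_\tau|\partial_\tau q_\tau+I_n|\to0. \tag{23}$$

*Step 4: integration in $\tau$.* Note that $I_n$ is bounded. Put $r_\tau=q_\tau+\tau I_n$. Fix $\tau_1\in[-A,A]$ and $\eta\in C_c^\infty(\mathbb R)$, and let
$$F_\tau=\eta(r_\tau)\,e^{(\tau_1-\tau)r_\tau-(\tau_1^2-\tau^2)I_n/2}\,L_\tau.$$
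Differentiation gives
$$|\partial_\tau F_\tau|\le C\big(|\partial_\tau r_\tau|+|s_\tau-q_\tau|\big)L_\tau.$$
By (22) and (23), $\|F_{\tau_1}-F_0\|_1\to0$. That is, for every $\tau$,
$$\big\|\eta(r_\tau)L_\tau-\eta(q_0)\,e^{\tau q_0-\tau^2I_n/2}L_0\big\|_1\to0. \tag{24}$$

To remove $\eta$ we need tightness. Integrating $\partial_\tau\{L_\tau\tanh q_\tau\}$ over $\tau$ and over the data gives
$$\int_{-A}^A\mathbb E_\tau(q_\tau\tanh q_\tau)\,d\tau\le2+\int_{-A}^A\mathbb E_\tau\big(|\partial_\tau q_\tau|+|s_\tau-q_\tau|\big)d\tau=O(1).$$
Hence
$$\int_{-A}^A\mathbb E_\tau|r_\tau|\,d\tau=O(1). \tag{25}$$

Let $\Xi_n$ be any bounded $\mathcal G_n$-measurable vector that includes $I_n$ and has the same limit law under every $\mathbb M_\tau$. Along a subsequence, the law of $(q_0,\Xi_n)$ under $\mathbb M_0$ converges vaguely to a subprobability measure $\nu$, whose coordinates we call $(q,\Xi)$. Put
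$$\Psi(\tau)=\int e^{\tau q-\tau^2I/2}\,d\nu.$$
By (24), $\Psi\le1$ on $\mathbb R$, and so $\Psi$ is continuous by dominated convergence. Letting $\eta\uparrow1$ in (24) and using (25) gives $\int_{-A}^A\Psi=2A$. Therefore $\Psi\equiv1$.

It follows that $\nu$ is a probability measure and that $r_\tau$ is tight under $\mathbb M_\tau$ for every $\tau$. With $\tau=1$, (24) now shows that $\mathbb M_1$ and $\mathbb M_0$ are mutually contiguous on $\mathcal G_n$, and that
$$\log(L_1/L_0)=Q_n-I_n/2+o_p(1). \tag{26}$$
For bounded continuous $\varphi$, (24) also gives
$$\int\varphi(\Xi)\,e^{\tau q-\tau^2I/2}\,d\nu=\lim_n\mathbb E_\tau\varphi(\Xi_n)=\int\varphi(\Xi)\,d\nu.$$
So, under $\nu$, the conditional law of $q$ given $\Xi$ is $N(0,I)$. This identifies $\nu$, and the whole sequence converges.

*Step 5: the drift.* Put $b=\mu/\sigma-\sigma'/2$. By Girsanov's theorem and Itô's formula, on path space,
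$$\frac{d\mathbb P}{d\mathbb M_0}=\exp\Big\{\int_{y_0}^{Y_T}\frac b\sigma-\frac12\int_0^T(b^2+\sigma b')(Y_t)\,dt\Big\}.$$
Let $\mathcal E_n$ be this expression with the time integral replaced by its Riemann sum at $\Delta,\dots,n\Delta$. Define $\mathcal E_n^*$ in the same way from $(\mu_*,\sigma)$. Both are $\mathcal G_n$-measurable and bounded away from zero and infinity.

Since $\sigma_n\to\sigma$ in $C^2$ and $\mu_n\to\mu_*$ in $C^1$, bounded convergence gives
$$\mathbb E_0\Big|\frac{d\mathbb P}{d\mathbb M_0}-\mathcal E_n\Big|+\mathbb E_1\Big|\frac{d\mathbb P_n}{d\mathbb M_1}-\mathcal E_n^*\Big|\to0.$$
Also $\log(\mathcal E_n^*/\mathcal E_n)\xrightarrow{p}\Gamma$. Together with (26), this proves (i).

For (ii), take $\Xi_n=(I_n,\mathcal E_n,\mathcal E_n^*)$. Its limit law does not depend on $\tau$, because $\Lambda_\vartheta^{-1}\to\Lambda_0^{-1}$ uniformly. Passing from $\mathbb M_0$ to $\mathbb P$ reweights $\nu$ by a function of $\Xi$. This leaves the conditional law of $q$ unchanged.

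For (iii), contiguity makes the likelihood ratios on $\mathcal G_n$ uniformly integrable. By (i), the upper limit of their $L^1$ distance from $\min(e^{Q_n-I_n/2},B)$ tends to zero as $B\to\infty$. This variable is $\mathcal O_n$-measurable, so the same is true after conditioning on $\mathcal O_n$. ♢

**Proof of Corollary 1.** The range $\mathcal R$ has positive length, so $I>0$ almost surely. By Theorem 1 and Le Cam's third lemma, $(Q_n,I_n)\Rightarrow(\sqrt IZ+I,I)$ under $\mathbb P_n$. This gives (i).

The log likelihood ratio on $\mathcal O_n$ converges to $\sqrt IZ-I/2$ under $\mathbb P$ and to $\sqrt IZ+I/2$ under $\mathbb P_n$. Both laws are continuous, so the Neyman–Pearson lemma gives (ii).

For (iii), the limit experiment observes $I$ and a $N(\tau,1/I)$ variable, with $\tau\in\{0,1\}$. Since $I\le I_\infty$, it can be generated from one $N(\tau,1/I_\infty)$ observation by drawing $I$ independently and adding noise. This gives the bound. Under recurrence, $I\uparrow I_\infty$ as $T\to\infty$. ♢

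**Proof of Theorem 2.** Localize as before. By absolute continuity, we may assume that $X_t=\Lambda_*(Y_{t\Delta})/\sqrt\Delta$ is the Gaussian walk, where $\Lambda_*(y)=\int_{y_0}^y1/\sigma_*$. For $z=\Lambda_*(y)/\sqrt\Delta$, put $\lambda=\sigma(y)/\sigma_*(y)$, which is bounded away from zero and infinity.

The argument of $K$ in $N(y)$ is $(X_t-z)/\lambda+O(n^{-1/2}|X_t-z|^2)$, and its ratio to $X_t-z$ lies between two positive constants. Hence
$$N(y)=U(K(\cdot/\lambda))+O_\prec(1)=\lambda N_z+O_\prec(\bar N^{1/2}),\qquad D(y)=U(K'(\cdot/\lambda))+O_\prec(1). \tag{27}$$
In particular, $\bar N\prec\max\{N(y),1\}$, so the integrand in (5) is $O_\prec(1)$. By (11), the sites with $N_z\le n^{1/4}$ contribute $o(1)$ to $\Delta^{1/4}Q_n$ in $L^1$.

At any other site, outside an event of probability $O(n^{-10})$, the cutoff equals one and
$$\frac{D(y)^2}{4N(y)}=\frac{U(K'(\cdot/\lambda))^2}{4\lambda N_z}+O_\prec(\bar N^{-1/2}).$$
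By Lemma 4(ii), (11), (13) and (21), we may replace this expression with $m(\lambda)$, at a cost of $o(1)$ in $L^1$. Finally, $Y_{(1)}$ and $Y_{(n)}$ converge to the endpoints of $\mathcal R$. ♢

**Proof of Theorem 3.** First let $\tau=0$, and use the reductions of the preceding proof. Put
$$G_n(\lambda)=\Delta^{1/4}Q_n(1;\lambda\sigma),\qquad g(\lambda)=\frac{c_0-m(\lambda)}{c_1\lambda}.$$
The first equality for $N(y)$ and the equality for $D(y)$ in (27) now hold without error. For $j\le2$, $\partial_\lambda^jK'(\cdot/\lambda)$ is centered and local, and
$$\partial_\lambda^jU(K(\cdot/\lambda))=(\partial_\lambda^j\lambda)N_z+O_\prec(\bar N^{1/2}).$$
So the first two $\lambda$-derivatives of the integrand are also $O_\prec(1)$. At sites with $N_z>n^{1/4}$, they are linear combinations of constants and terms $U(f_1)U(f_2)/N_z$, up to $O_\prec(\bar N^{-1/2})$. The preceding argument and the bilinearity of $\mathcal V$ give
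$$\sup_{\lambda\in\mathcal B/\beta}\mathbb E\big|G_n^{(j)}(\lambda)-I_n\,g^{(j)}(\lambda)\big|\to0,\qquad j=0,1,2.$$
On a compact interval, $\sup|F|\le C\int(|F|+|F'|)$. Hence $G_n-I_ng$ and its derivative tend to zero uniformly in $\lambda$, in probability.

The function $g$ vanishes only at $1$, and $g'(1)=-1$. Thus $\hat\lambda=\hat\beta/\beta\xrightarrow{p}1$, and $G_n(\hat\lambda)=0$ with probability tending to one. The mean value theorem gives
$$\Delta^{-1/4}\log\hat\lambda=Q_n(1;\sigma)/I_n+o_p(1).$$
Theorem 1 with $h\equiv\tau$ and Le Cam's third lemma now yield (8).

Theorem 1(iii) also shows that the experiments $\mathcal O_n$, indexed by $\tau$, are locally asymptotically mixed normal with information $I>0$. For such experiments, the local asymptotic minimax theorem [Jeganathan (1983)] bounds the left side of (9) from below by $\mathbb E\,l(Z/\sqrt I)$. ♢
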